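# On the Limits of Channel Approximation in Compositional Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leakage of a large system can be bounded by replacing the system with a parallel composition of simpler channels. Kawamoto, Chatzikokolakis and Palamidessi proposed such a method for $g$-leakage. In this paper we determine the best worst-case precision it can reach. We consider systems with $N$ secrets, and models whose components have at most $m$ outputs each, where $N<m\le 2^{N^{o(1)}}$. The same model must serve for all priors and all non-negative gain functions. We construct systems that leak an arbitrarily small fraction of a uniform secret, although every such model above them in the refinement order leaks almost all of it. For models below the system, the optimal uncertainty about the leakage is $(\frac12+o(1))\log N$ bits. Without a refinement constraint it is again $(\frac12+o(1))\log N$ with at most $m$ components, but $(\frac14+o(1))\log N$ with arbitrarily many. The lower bounds hold even if the leakage of the model is computed exactly. Our main tool is a forking lemma for parallel compositions whose loss does not depend on the number of components.

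## 1. Introduction

Quantitative information flow describes a system by a channel from secrets to observables, and measures how much the observables help an adversary. In the $g$-leakage framework [ACPS12], a prior represents what the adversary knows and a gain function represents what he wants. Realistic channels often have too many observables to be analyzed directly.

Kawamoto, Chatzikokolakis and Palamidessi [KCP17] address this difficulty in two steps. First, they bound the $g$-leakage of a parallel composition by the leakages of its components. Second, in their Section 6, they replace complicated components with simpler ones that lie above or below them in the refinement order $\sqsubseteq$. The system $C$ is thus replaced by a *model* $D=D_1\parallel\cdots\parallel D_n$ that can be used for every prior and gain function.

The inequalities of the first step have since been sharpened [AAM18]. In this paper we ask how far the second step can be improved. We measure the simplicity of a component by its number of outputs, and otherwise give the analyst complete freedom. The model need not follow the structure of the system, and its leakage is computed exactly. Hence no better compositional inequality can avoid our lower bounds.

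A model $D$ gives bounds of the form
$$I_g(\pi,D)-b\ \le\ I_g(\pi,C)\ \le\ I_g(\pi,D)+a\qquad\text{for all }\pi,g,$$
where $I_g$ is the $g$-leakage in bits. We call the least possible value of $a+b$ the *gap* between $C$ and $D$. With $N$ secrets, every leakage lies between $0$ and $\log N$, so a gap of $\log N$ is trivial to achieve.

**Theorem 1.1.** *Let $N<m\le 2^{N^{o(1)}}$, and consider models whose components have at most $m$ outputs each. In the worst case over channels $C$ with $N$ secrets, the infimum of the gap between $C$ and a model $D$ is $(\alpha+o(1))\log N$, where $\alpha$ is given in Table 1.*

| Requirement on the model | At most $m$ components | Any number of components |
|---|:---:|:---:|
| over-approximation, $C\sqsubseteq D$ | $1$ | $1$ |
| under-approximation, $D\sqsubseteq C$ | $1/2$ | $1/2$ |
| none | $1/2$ | $1/4$ |

*Table 1. The optimal worst-case gap, as a fraction of $\log N$.*

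The first row is the one needed to certify that a system is secure. Its lower bound already holds for min-entropy leakage under the uniform prior. For instance, for large $N$ some system leaks at most 1% of the bits of the secret, while each of its over-approximating models leaks at least 99%. The system just publishes a random key, taken from a very large set, together with a short hash of the secret under that key.

The difficult case is that of unboundedly many components. Counting models no longer works there, and the drop from $1/2$ to $1/4$ shows that the additional components really help. We prove that they have a different weakness. If independent small components can imitate one run of a channel with very unpredictable outputs, then they can also produce several distinct valid outputs. For a hash, a few distinct outputs nearly determine the secret.

Section 2 fixes the notation. Section 3 constructs the optimal models. Section 4 proves the lower bounds $1$ and $1/4$, and Section 5 the lower bounds $1/2$. Section 6 discusses related work, and Section 7 concludes. The proof of the forking lemma is in Appendix A.

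## 2. Preliminaries

In this section we recall channels and leakage measures, and define the gap. We write $\log$ for the logarithm in base 2. Entropy $H$ and divergence $\mathrm{KL}$, which appear only in proofs, use natural logarithms.

### 2.1. Channels and Their Composition

Fix a set $\mathcal X$ of $N$ secrets. A *channel* is a row-stochastic matrix $C[x,y]$ with a finite output set $\mathcal Y$. We write $C\sqsubseteq D$ if $C=DR$ for some channel $R$.

The *parallel composition with shared input* is defined by
$$(D_1\parallel\cdots\parallel D_n)[x,(y_1,\dots,y_n)]=\prod_i D_i[x,y_i].$$
We write $C^{(k)}$ for the composition of $k$ copies of $C$.

**Definition 2.1.** An *$m$-model* is a parallel composition of finitely many channels on $\mathcal X$, each with at most $m$ outputs.

This includes the composition with distinct inputs of [KCP17]. In that case $\mathcal X$ is the set of joint secrets, and each component reads one coordinate.

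### 2.2. Leakage Measures

Let $\pi$ be a prior and $g:\mathcal W\times\mathcal X\to[0,1]$ a gain function, with $\mathcal W$ finite. The prior and posterior $g$-vulnerabilities are
$$V_g(\pi)=\max_w\sum_x\pi[x]g(w,x),\qquad V_g(\pi,C)=\sum_y\max_w\sum_x\pi[x]C[x,y]g(w,x).$$
We always assume $V_g(\pi)>0$. The *$g$-leakage* is $I_g(\pi,C)=\log\bigl(V_g(\pi,C)/V_g(\pi)\bigr)$. From the definitions,
$$V_g(\pi)\le V_g(\pi,C)\le\sum_x\pi[x]\max_w g(w,x)\le N\,V_g(\pi).\tag{1}$$
If $C\sqsubseteq D$, then $V_g(\pi,C)\le V_g(\pi,D)$ [ACPS12].

Min-entropy leakage is the case of the identity gain function. Its maximum over priors, the *min-capacity*, is attained at the uniform prior and equals $C_\infty(C)=\log\sum_y\max_xC[x,y]$ [BCP09].

### 2.3. Comparing Channels

**Definition 2.2.** For two channels on $\mathcal X$, let
$$\Delta(C,D)=\sup_{\pi,g}\bigl(I_g(\pi,C)-I_g(\pi,D)\bigr),\qquad \operatorname{gap}(C,D)=\Delta(C,D)+\Delta(D,C).$$

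Both quantities satisfy the triangle inequality. A constant gain function shows that $\Delta\ge0$, and (1) shows that $\Delta\le\log N$. If $C\sqsubseteq D$, then $\Delta(C,D)=0$.

The next lemma is a multiplicative form of the standard randomization criterion (cf. [LeC86, MMS+14]). Inequalities between matrices are entrywise, and $\langle M,h\rangle=\sum_{x,y}M[x,y]h(x,y)$.

**Lemma 2.3.** *Let $C$ be a channel and $0<\lambda\le1$.*

1. *Let $\mathcal K$ be a compact convex set of matrices of the same shape as $C$. Suppose that for every $h\ge0$ some $M\in\mathcal K$ has $\langle M,h\rangle\ge\lambda\langle C,h\rangle$. Then some $M\in\mathcal K$ has $M\ge\lambda C$.*
2. *$\Delta(C,D)\le\log(1/\lambda)$ if and only if $DR\ge\lambda C$ for some channel $R$.*

*Proof.* For the first claim, apply the minimax theorem to $\langle M-\lambda C,h\rangle$, with $h$ ranging over distributions on $\mathcal X\times\mathcal Y$.

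If $DR\ge\lambda C$, then $V_g(\pi,D)\ge V_g(\pi,DR)\ge\lambda V_g(\pi,C)$. Conversely, given a distribution $h$, take $\pi$ uniform and $g(y,x)=h(x,y)$. Then
$$\max_R\langle DR,h\rangle=NV_g(\pi,D)\ge\lambda NV_g(\pi,C)\ge\lambda\langle C,h\rangle,$$
and the first claim applies. ∎

**Lemma 2.4.** *If corresponding rows of $D$ and $D'$ are within total variation distance $1/N$, then $\operatorname{gap}(D,D')\le2$.*

*Proof.* The expected gain of any fixed strategy changes by at most $\frac1N\sum_x\pi[x]\max_wg(w,x)\le V_g(\pi)$. By (1), each of the two posterior vulnerabilities is at most twice the other. ∎

## 3. Upper Bounds on the Gap

In this section we construct models that attain the values in Table 1. The identity channel suffices for the first row. We obtain $1/2$ with a single component (Section 3.1) and $1/4$ with binary components (Section 3.2).

### 3.1. Approximation by a Single Channel

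**Theorem 3.1.** *For every channel $C$ there is a channel $D\sqsubseteq C$ with at most $N+1$ outputs such that $\operatorname{gap}(C,D)\le\frac12\log N$.*

*Proof.* Let $\mathcal K$ consist of the matrices $t\,CRC+(1-t)\mathbf 1\mu$. Here $t\in[0,1]$, $R$ is a channel from $\mathcal Y$ to $\mathcal X$, and all rows of $\mathbf 1\mu$ equal a distribution $\mu$ on $\mathcal Y$. This set is compact and convex.

Given $h\ge0$, let $u_x=\sum_yC[x,y]h(x,y)$. Let $R$ send $y$ to a secret that maximizes $u_xC[x,y]$, and let $\mu$ be concentrated on an output that maximizes $\sum_xh(x,y)$. Keeping only the terms in which $R$ returns the true secret, we get $\langle CRC,h\rangle\ge\sum_y\max_xu_xC[x,y]$. Hence
$$\langle CRC,h\rangle\cdot\langle\mathbf 1\mu,h\rangle\ \ge\ \sum_{x,y}u_xC[x,y]h(x,y)\ =\ \sum_xu_x^2\ \ge\ \frac{\langle C,h\rangle^2}{N}.$$
So one of the two factors is at least $\langle C,h\rangle/\sqrt N$. By Lemma 2.3(1), there are $t,R,\mu$ with $t\,CRC+(1-t)\mathbf 1\mu\ge C/\sqrt N$.

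Let $D$ run $CR$ with probability $t$, and output a new symbol otherwise. Then $D\sqsubseteq C$, and $t\,CRC+(1-t)\mathbf 1\mu$ is a post-processing of $D$. The claim follows from Lemma 2.3(2). ∎

### 3.2. Approximation by Binary Components

We first show that erasing a fraction $\delta$ of the components costs the adversary at most $\delta\log N$ bits. We will use this for the lower bounds too.

**Lemma 3.2.** *Let $D=D_1\parallel\cdots\parallel D_n$ have output $Y=(Y_1,\dots,Y_n)$. Let $U$ be an independent random set of indices with $\Pr[i\notin U]=\delta$ for every $i$, and let $D_U$ be the channel that outputs $(U,Y_U)$. Then $\Delta(D,D_U)\le\delta\log N$.*

*Proof.* Fix $\pi$ and $g$. Let $v=V_g(\pi,D)$, and let $w(y)$ be an optimal strategy. Define a distribution $Q$ and numbers $c_i$ by
$$Q(x,y)=\frac{\pi[x]D[x,y]g(w(y),x)}{v},\qquad c_i=H_Q(Y_i\mid Y_{<i})+\mathbb E_Q\ln D_i[X,Y_i].$$
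By Gibbs' inequality, $\sum_ic_i\le H_Q(Y)-H_Q(Y\mid X)\le\ln N$.

Fix $U$, and let $T$ be its complement. An adversary who sees $y_U$ can draw $y_T$ from $Q(\cdot\mid y_U)$ and guess $w(y)$. His expected gain is at least
$$v\;\mathbb E_Q\frac{Q(Y_T\mid Y_U)}{\prod_{i\in T}D_i[X,Y_i]}\ \ge\ v\exp\Bigl(-\sum_{i\in T}c_i\Bigr),$$
by Jensen's inequality and $H_Q(Y_T\mid Y_U)\le\sum_{i\in T}H_Q(Y_i\mid Y_{<i})$. Averaging over $U$ and using Jensen's inequality again gives $V_g(\pi,D_U)\ge vN^{-\delta}$. ∎

Taking $D=C^{(k)}$, with $U$ a uniformly random singleton, we obtain
$$V_g(\pi,C^{(k)})\le N^{1-1/k}\,V_g(\pi,C).\tag{2}$$

**Theorem 3.3.** *For every channel $C$ there is a $2$-model $D$, with one component for each output of $C$, such that $\operatorname{gap}(C,D)\le\frac14\log N+\log e$.*

*Proof.* Let $\lambda=N^{-1/4}$. Run $C$ independently a Poisson number of times, with mean $\lambda$, and let $D$ report the set of outputs that occurred. Given $x$, the numbers of occurrences of the outputs $y$ are independent Poisson variables with means $\lambda C[x,y]$. So $D$ is a $2$-model.

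The set $\{y\}$ is reported with probability at least $\lambda e^{-\lambda}C[x,y]$. By Lemma 2.3(2), $\Delta(C,D)\le\log(e^\lambda/\lambda)$.

In the other direction, revealing all the runs can only help the adversary. By (1), (2) and $1/k+k/4\ge1$,
$$\frac{V_g(\pi,D)}{V_g(\pi,C)}\ \le\ e^{-\lambda}\Bigl(1+\sum_{k\ge1}\frac{N^{1-1/k-k/4}}{k!}\Bigr)\ \le\ e^{1-\lambda}.$$
Therefore $\operatorname{gap}(C,D)\le\log(e/\lambda)$. ∎

## 4. Lower Bounds for Any Number of Components

In this section we prove the lower bounds $1$ and $1/4$ of Table 1. We state a forking lemma (Section 4.1), introduce the channels to which we apply it (Section 4.2), and derive the bounds (Section 4.3).

### 4.1. A Forking Lemma for Parallel Compositions

An output $s$ of $C$ is *valid* for $x$ if $C[x,s]>0$. By Lemma 2.3(2), the number $2^{-\Delta(C,D)}$ can be read as the probability with which $D$ imitates one run of $C$.

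**Lemma 4.1 (Forking lemma).** *For every integer $k\ge2$ and every $\varepsilon\in(0,1)$ there is an $N_0$ such that the following holds for all $N\ge N_0$ and $m\ge2$. Let $C$ be a channel whose entries are all at most $m^{-N^\varepsilon}$. Let $D$ be an $m$-model, and let $\lambda=2^{-\Delta(C,D)}$.*

*Then some randomized procedure, given one output of $D$ on a uniform secret $X$, returns $k$ distinct outputs of $C$ that are valid for $X$, with probability at least $\lambda^kN^{-\varepsilon}$.*

*Proof.* See Appendix A.

Some relation between $m$ and the entries of $C$ is necessary. For the hash channels below, the channel $D=C$ imitates $C$ perfectly, but its low min-capacity prevents it from producing $k$ valid outputs with this probability.

### 4.2. Hash Channels

**Definition 4.2.** Given functions $h_1,\dots,h_L$ from $\mathcal X$ to a set of size $q$, their *hash channel* draws a uniform key $a\in\{1,\dots,L\}$ and outputs $(a,h_a(x))$. It is *$(k,d)$-separating* if any $k$ outputs with distinct keys are simultaneously valid for at most $d$ secrets.

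The entries of a hash channel are at most $1/L$, and its min-capacity is at most $\log q$.

**Lemma 4.3.** *If $q^k\ge N$, $d\ge4$ and $d>k\log(Lq)$, then there is a $(k,d)$-separating hash channel with $L$ keys and $q$ values.*

*Proof.* Choose the functions independently and uniformly. For $k$ fixed outputs with distinct keys, the probability that they are all valid for $d$ or more secrets is at most $\binom Nd q^{-kd}\le1/d!\le2^{-d}$. There are at most $(Lq)^k<2^d$ choices of the outputs. ∎

**Example 4.4.** For $k=2$ there is an explicit construction. Let $\mathcal X=\mathbb F_q^2$. The keys are the $q^d$ polynomials $f$ of degree at most $d$ with zero constant term, and $h_f(u,v)=v-f(u)$. The difference of two distinct keys is a non-constant polynomial, so it takes each value at most $d$ times. Hence this channel is $(2,d)$-separating.

### 4.3. The Leakage of Models of Hash Channels

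A model of a hash channel must either have a very large min-capacity, or badly underestimate some $g$-leakage.

**Proposition 4.5.** *Fix $k\ge2$ and $\gamma\in(0,1)$. For every sufficiently large $N$ there is a channel $C$ with $C_\infty(C)\le\frac1k\log N+1$ such that every $2^{N^\gamma}$-model $D$ satisfies*
$$C_\infty(D)+k\,\Delta(C,D)\ \ge\ (1-4\gamma)\log N.$$

*Proof.* Let $q=\lceil N^{1/k}\rceil$, $L=\lceil2^{N^{2\gamma}}\rceil$ and $d=\lfloor N^{3\gamma}\rfloor$. For large $N$, Lemma 4.3 gives a $(k,d)$-separating hash channel $C$. It satisfies the hypothesis of Lemma 4.1 with $\varepsilon=\gamma$ and $m=\lfloor2^{N^\gamma}\rfloor$.

Distinct outputs that are valid for the same secret have distinct keys. So when the procedure of Lemma 4.1 succeeds, its outputs leave at most $d$ candidates for $X$. Choosing one of them at random finds $X$ with overall probability at least $\lambda^kN^{-4\gamma}$. Hence $C_\infty(D)\ge\log(\lambda^kN^{1-4\gamma})$. ∎

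**Theorem 4.6.** *Fix $\gamma\in(0,1)$. For every sufficiently large $N$ there is a channel $C$ with $C_\infty(C)\le\gamma\log N$ such that every $2^{N^\gamma}$-model $D$ with $C\sqsubseteq D$ satisfies*
$$C_\infty(D)\ge(1-4\gamma)\log N.$$
*In particular, $\operatorname{gap}(C,D)\ge(1-5\gamma)\log N$.*

*Proof.* Apply Proposition 4.5 with $k>1/\gamma$ and $\Delta(C,D)=0$. Both min-capacities are attained at the uniform prior, so $\Delta(D,C)\ge C_\infty(D)-C_\infty(C)$. ∎

The result does not depend on the refinement being exact. By Proposition 4.5, a model that underestimates every leakage of this channel by at most $o(\log N)$ bits still has min-capacity at least $(1-4\gamma-o(1))\log N$.

**Theorem 4.7.** *Fix $\gamma\in(0,1)$. For every sufficiently large $N$ there is a channel $C$ such that every $2^{N^\gamma}$-model $D$ satisfies*
$$\operatorname{gap}(C,D)\ge\bigl(\tfrac14-2\gamma\bigr)\log N-\tfrac12.$$

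*Proof.* Take $k=2$ in Proposition 4.5. Then
$$2\operatorname{gap}(C,D)\ \ge\ \Delta(D,C)+2\Delta(C,D)\ \ge\ C_\infty(D)-C_\infty(C)+2\Delta(C,D)\ \ge\ \bigl(\tfrac12-4\gamma\bigr)\log N-1.\qquad∎$$

When $N$ is the square of a prime power, the channel in Theorem 4.7 can be that of Example 4.4 with $d=\lceil N^{2\gamma}\rceil$.

## 5. Lower Bounds for Few Components and for Under-Approximation

In this section we show that the single channel of Theorem 3.1 is essentially optimal in the remaining cases. When $m$ is polynomial in $N$, it is optimal up to an additive constant.

**Theorem 5.1.** *For all integers $m\ge N\ge4$ there is a channel $C$ such that*
$$\operatorname{gap}(C,D)\ \ge\ \tfrac12\log N-\log(\log_Nm)-13$$
*for every $m$-model $D$ that has at most $m$ components or satisfies $D\sqsubseteq C$.*

We prove this by counting. We call a channel *bounded* if $C[x,y]\le N\,C[x',y]$ for all $x,x',y$. Post-processing preserves this property.

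**Lemma 5.2.** *Let $m\ge N\ge4$. There is a set of at most $\exp(m^{20})$ channels such that every $m$-model that is bounded, or has at most $m$ components, is within gap $4$ of one of them.*

*Proof.* Suppose first that $D=D_1\parallel\cdots\parallel D_n$ is bounded. Then so is each $D_i$, and after deleting zero columns all entries are positive. Let
$$\eta_i(x,x')=\max_y\ln\frac{D_i[x,y]}{D_i[x',y]}\ge0,\qquad\eta_i=\max_{x,x'}\eta_i(x,x').$$
The outputs of the components can be chosen separately, so $\sum_i\eta_i(x,x')\le\ln N$ for each pair of secrets. Hence $\sum_i\eta_i\le N^3$.

Call $D_i$ *light* if $\eta_i\le N^{-5}$. At most $N^8$ components are not light. As in [DRV10], two rows $p,p'$ of a light component satisfy
$$\mathrm{KL}(p\|p')\le\sum_y(p_y-p'_y)\ln\frac{p_y}{p'_y}\le\eta_i(e^{\eta_i}-1)\le2\eta_i^2.$$
These bounds sum to at most $2N^{-2}$. Replace all rows of each light component by its first row. By Pinsker's inequality, each row of $D$ moves by at most $1/N$ in total variation. The new components are independent of the secret and can be dropped. By Lemma 2.4, $D$ is within gap $2$ of an $m$-model with at most $N^8$ components.

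It remains to cover, within gap $2$, the $m$-models with at most $n=m^8$ components. By padding, assume that there are exactly $n$ components, each with $m$ outputs. They have $M=Nnm\le m^{10}$ entries in total. Round each entry down to a multiple of $1/M$, and add the mass lost in each row to its first entry. Each row of the composition moves by at most $nm/M=1/N$, so Lemma 2.4 applies. There are at most $(M+1)^M\le\exp(m^{20})$ rounded models. ∎

*Proof of Theorem 5.1.* Let $q$ be the power of two with $q^2\le N<4q^2$, and let $d=2+\lceil84\log_Nm\rceil$. Since $q\ge N^{1/4}$, we have $q^{d-2}\ge m^{21}$. Fix a surjection $x\mapsto(u,v)$ from $\mathcal X$ onto $\mathbb F_q^2$, and a prior $\pi$ under which $(u,v)$ is uniform.

For $\varphi:\mathbb F_q^{d-1}\to\mathbb F_q$, let $\mathcal H_\varphi$ be the set of polynomials $a_1u+\dots+a_du^d$ with $a_d=\varphi(a_1,\dots,a_{d-1})$. The channel $C_\varphi$ draws $f\in\mathcal H_\varphi$ uniformly and outputs $(f,z)$. With probability $1/2$ it sets $z=v-f(u)$, and otherwise it draws $z$ uniformly. Entries in the same column differ by a factor of at most $q+1\le N$. So $C_\varphi$ is bounded, and so is every $D\sqsubseteq C_\varphi$.

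By the Chernoff bound, a random $\psi$ agrees with a given $\varphi$ on more than a fraction $2/q$ of the arguments with probability at most $\exp(-q^{d-2}/3)$. We can therefore choose greedily at least $\exp(m^{21}/3)>\exp(m^{20})$ functions, any two of which agree on a fraction at most $2/q$.

Let $\varphi\ne\psi$ be two of them. Let the guesses be the pairs $(f,z)$ with $f\in\mathcal H_\varphi$, with gain $1$ if $z=v-f(u)$ and $0$ otherwise. Then $V_g(\pi,C_\varphi)\ge1/2$.

To bound $V_g(\pi,C_\psi)$ from above, we may remove the noise from $z$. The key of $C_\psi$ lies in $\mathcal H_\varphi$ with probability at most $2/q$. For any other key, the posterior on $(u,v)$ is uniform on $q$ points, and by Example 4.4 each guess is correct on at most $d$ of them. Thus $V_g(\pi,C_\psi)\le(d+2)/q$. By symmetry,
$$\operatorname{gap}(C_\varphi,C_\psi)\ge2\beta,\qquad\text{where }\beta=\log\frac q{2d+4}.$$

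Consequently, each channel given by Lemma 5.2 is at gap less than $\beta$ from at most one of the chosen $C_\varphi$. So some $C_\varphi$ is at gap at least $\beta$ from all of them, and hence at gap at least $\beta-4$ from every model in the statement. Finally, $\log q\ge\frac12\log N-1$ and $2d+4\le178\log_Nm$. ∎

*Proof of Theorem 1.1.* The upper bounds are given by the identity channel and by Theorems 3.1 and 3.3. The lower bounds $1$ and $1/4$ follow from Theorems 4.6 and 4.7, since $\gamma$ can be arbitrarily small. The lower bounds $1/2$ follow from Theorem 5.1, since $\log(\log_Nm)=o(\log N)$. ∎

## 6. Related Work

Barthe and Köpf [BK11] and Espinoza and Smith [ES13] bound the min-capacity of parallel compositions. Kawamoto et al. [KCP17] treat $g$-leakage, and combine their bounds with refinement. Américo, Alvim and McIver [AAM18] give tighter bounds for shared input, and also study visible and hidden choice. These works bound the leakage of a given composition, whereas we ask whether a suitable composition exists. A hash channel is a visible choice among small channels, so our results also show that parallel composition cannot approximate that operator well. We know of no earlier lower bound for approximation by unboundedly many components.

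Reducing the output alphabet of a single channel has been studied for the construction of polar codes. For a fixed prior and fixed $N$, Ordentlich and Tal [OT21] construct over-approximations with $m$ outputs that increase the mutual information by $O(m^{-2/(N-1)})$. This matches a lower bound of Kartowsky and Tal [KT19]. That rate does not describe our range of $m$, in which $m^{-2/(N-1)}$ tends to $1$.

A factor of about $\sqrt N$ also appears in the succinct representation of submodular and subadditive set functions [GHIM09, BDF+12]. The packing argument of Section 5 adapts the use of nearly disjoint sets in that literature. The sets we use are the polynomial designs of [NW94].

Several other techniques are borrowed. Poissonization of experiments is classical [LeC86]. Lemmas 3.2 and A.1 use the chain-rule argument behind Shearer's inequality [CGFS86], and Lemma 3.2 is close in spirit to min-entropy sampling [KR11]. The name and the basic idea of Lemma 4.1 come from Pointcheval and Stern [PS00]. Their reduction can rewind and obtain fresh samples, while our adversary sees a single output. Exposing the coordinates that are likely to matter follows the heavy-query technique of [IR89, BM09].

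## 7. Conclusion and Future Work

We have determined, to first order, the worst-case precision of modelling a system by a parallel composition of channels with few outputs. Over-approximation can be almost vacuous, and under-approximation can miss half of the bits of the secret. Dropping the refinement requirement and allowing arbitrarily many components reduces the loss to a quarter, and no further.

These are worst-case results, and the hard systems have many outputs. They leave room for methods that use the structure of a particular system, or operators other than parallel composition. It would be interesting to characterize the systems that have models of constant gap, and to determine the lower-order terms in Theorems 4.6 and 4.7.

## Appendix A. Omitted Proofs from Section 4

In this appendix we prove Lemma 4.1. A *$p$-random set* contains each index independently with probability $p$. For random variables $S$ and $\Phi$, the expression $Q(S\mid\Phi)$ is the conditional probability evaluated at their realized values.

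We use two elementary facts about distributions $\mu,\nu$ on a finite set:
$$\mathbb E_\mu\ln^+\frac\mu\nu\le\mathrm{KL}(\mu\|\nu)+1,\qquad\mu\Bigl(\frac\mu\nu\le t\Bigr)\le t.\tag{3}$$
The first holds because $\mathbb E_\mu\ln^+(\nu/\mu)\le\mathbb E_\mu(\nu/\mu)\le1$. The second follows by summing $\mu\le t\nu$ over the event.

The next lemma limits how much a random set of coordinates can raise the probability of a rare event.

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be independent under $P$, and let $B$ be an event of probability $p\in(0,1)$. Let $J$ be a random set, independent of $(Z,B)$, that contains each index with probability at most $\tau$. Let $\Xi$ be a function of $(J,Z_J)$. Then for every $\sigma>0$,*
$$P\bigl(\,P(B\mid\Xi)>p^{1-\sigma}\ \big|\ B\,\bigr)\ \le\ \frac1\sigma\Bigl(\tau+\frac1{\ln(1/p)}\Bigr).$$

*Proof.* Let $Q=P(\cdot\mid B)$ and $d_i=\mathbb E_Q\,\mathrm{KL}(Q_{Z_i\mid Z_{<i}}\|P_{Z_i})\ge0$. By the chain rule, $\sum_id_i=\mathrm{KL}(Q_Z\|P_Z)\le\ln(1/p)$. For a fixed set $J$, the chain rule and convexity give $\mathrm{KL}(Q_{Z_J}\|P_{Z_J})\le\sum_{i\in J}d_i$. By averaging and data processing, $\mathrm{KL}(Q_\Xi\|P_\Xi)\le\tau\ln(1/p)$. Since $Q(\Xi)/P(\Xi)=P(B\mid\Xi)/p$, the claim follows from (3) and Markov's inequality. ∎

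### Proof of Lemma 4.1

The procedure will run an imitation of $C$ a total of $k$ times. The runs use a large common set $A$ of components and small individual sets $T_1,\dots,T_k$. Steps 1 and 2 arrange that the result depends strongly on the individual set. Step 3 arranges that the individual sets overlap little, apart from components whose values the runs may share. Step 4 shows that the results are then distinct. Steps 5 and 6 fill in the overlaps without knowledge of the secret.

Let $D=D_1\parallel\cdots\parallel D_n$, and put
$$\delta=\frac\varepsilon{28k^2},\qquad r=\lceil3/\delta^3\rceil,\qquad\kappa=\delta/r,\qquad\rho=N^{-\delta},\qquad\theta=m^{-N^{\varepsilon-\delta}/2}.$$
Throughout, $N$ is sufficiently large in terms of $k$ and $\varepsilon$ only.

**Step 1: setting some components aside.** Let $U$ be a $(1-\delta)$-random set, and let $\lambda_0=\lambda N^{-\delta}$. By Lemma 3.2 and the triangle inequality, $\Delta(C,D_U)\le\log(1/\lambda_0)$. So Lemma 2.3(2) gives a channel $R$ with $D_UR\ge\lambda_0C$.

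We define a probability space $P$. Draw $X$ uniformly, $Y$ from $D[X,\cdot]$, the set $U$, and then $S$ from $R$ on input $(U,Y_U)$. Using a coin whose bias depends on $(X,S)$, define an event $E_0$ such that
$$P(E_0,\,S=s\mid X=x)=\lambda_0\,C[x,s].$$
On $E_0$, the output $S$ is valid for $X$.

Independently of all this and of each other, draw a $\rho$-random set $M$ and $\kappa$-random sets $J_1,\dots,J_r$. Put
$$A=U\setminus M,\qquad T=U\cap M,\qquad\Phi_0=(X,A,Y_A).$$
Given $(X,Y,A,J_1,\dots,J_r)$, each index outside $A$ belongs to $T$ independently, with probability
$$\rho'=\frac{(1-\delta)\rho}{\delta+(1-\delta)\rho}\le\frac\rho\delta.$$

**Step 2: making $S$ unpredictable from $\Phi_0$.** Condition on $X=x$, and let $s$ be valid for $x$. Let $Z_i=Y_i$ for $i\in U$, and $Z_i=\bot$ otherwise. Apply Lemma A.1 with $B=E_0\cap\{S=s\}$, with $J$ the complement of $M$, and with
$$\Xi=(A,Y_A),\qquad\tau=1-\rho,\qquad\sigma=1-\rho/2.$$
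Here $p\le m^{-N^\varepsilon}$, so $p^{1-\sigma}\le\theta$ and $1/\ln(1/p)\le\rho/4$. The bound of the lemma is then at most $1-\rho/4$. So, given $B$, we have $P(B\mid\Phi_0)\le\theta$ with probability at least $\rho/4$.

Let $E$ be the event that $E_0$ holds and that the realized value $s$ of $S$ satisfies $P(E_0,S=s\mid\Phi_0)\le\theta$. Write $\lambda_1=P(E)$. Since $\lambda\ge1/N$, we obtain
$$\lambda_1\ge\tfrac14\lambda N^{-2\delta}\ge N^{-2},\qquad P(E,\,S=s\mid\Phi_0)\le\theta\quad\text{for all }s.\tag{4}$$
From now on, $Q=P(\cdot\mid E)$.

**Step 3: exposing the popular components.** Start from $G_0=A$ and $\Phi_0$. For $t=0,\dots,r-1$, define
$$\begin{aligned}
F_t&=\{i\notin G_t:\ Q(i\in T\mid\Phi_t)>\delta\}, & K_{t+1}&=J_{t+1}\cup F_t,\\
G_{t+1}&=G_t\cup K_{t+1}, & \Phi_{t+1}&=(X,A,K_1,\dots,K_{t+1},Y_{G_{t+1}}).
\end{aligned}$$
We set $F_t=\emptyset$ if the value of $\Phi_t$ has $Q$-probability zero.

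The sets $F_t$ are pairwise disjoint and disjoint from $A$. Their union $F$ is a function of $(X,Y,A,J_1,\dots,J_r)$. Hence
$$\mathbb E_P\bigl[(1/\rho')^{|F\cap T|}\,2^{-|F|}\bigr]=\mathbb E_P\bigl[(1-\rho'/2)^{|F|}\bigr]\le1.$$
Under $Q$ the expectation on the left is at most $1/\lambda_1\le N^2$. By Jensen's inequality,
$$\ln(1/\rho')\;\mathbb E_Q|F\cap T|-\ln2\;\mathbb E_Q|F|\le2\ln N.$$
The definition of $F_t$ gives $\mathbb E_Q|F\cap T|\ge\delta\,\mathbb E_Q|F|$. Also, $\ln(1/\rho')\ge\delta\ln N-\ln(1/\delta)$. Therefore $\mathbb E_Q|F|\le3/\delta^2\le\delta r$ for large $N$.

Fix an index $t<r$ with $\mathbb E_Q|F_t|\le\delta$. Write
$$G=G_t,\qquad\Psi=(A,K_1,\dots,K_t,Y_G),\qquad\Phi=\Phi_t=(X,\Psi),\qquad f=\sum_{l<t}|F_l|.$$
Both $f$ and $F_t$ are functions of $\Phi$. By Markov's inequality,
$$Q(F_t\ne\emptyset)\le\delta,\qquad Q(f>r)\le\delta.\tag{5}$$

**Step 4: $S$ remains unpredictable from $\Phi$.** We claim that
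$$\mathbb E_Q\sum_sQ(S=s\mid\Phi)^2\le7\delta.\tag{6}$$
Let $J=J_1\cup\dots\cup J_r$ and $\Phi'=(\Phi_0,J_1,\dots,J_r,Y_J)$. We bound the $Q$-probability that each of three conditions fails.

- *The realized value $s$ of $S$ satisfies $P(E,S=s\mid\Phi')\le\sqrt\theta$.* This fails with probability at most $3\delta$. To see this, condition on $\Phi_0$ and apply Lemma A.1 with $Z=Y$, $B=E\cap\{S=s\}$, $\Xi=(J,Y_J)$, $\tau=\delta$ and $\sigma=1/2$. By (4), $p\le\theta$. Given $J$, the individual sets $J_l$ are independent of $(\Phi_0,Y,B)$, so conditioning on them changes nothing.

- *$P(E\mid\Phi')>\delta\lambda_1$.* This fails with probability at most $\delta$, by (3) and $Q(\Phi')/P(\Phi')=P(E\mid\Phi')/\lambda_1$.

- *$Q(\Phi\mid\Phi')\ge\delta m^{-r}$.* This fails with probability at most $2\delta$. Given $\Phi'$, we find $\Phi$ by reading the $f$ coordinates in $F_0,\dots,F_{t-1}$ one at a time. This is a decision tree of degree at most $m$, which has at most $m^r$ leaves of depth at most $r$. Those of probability less than $\delta m^{-r}$ have total probability at most $\delta$. The deeper leaves are covered by (5).

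When all three conditions hold,
$$Q(S\mid\Phi,\Phi')\le\frac{Q(S\mid\Phi')}{Q(\Phi\mid\Phi')}\le\frac{m^r\sqrt\theta}{\delta^2\lambda_1}\le\frac{N^2}{\delta^2}\,m^{\,r-N^{\varepsilon-\delta}/4}\le\delta,$$
uniformly in $m\ge2$. Thus $\mathbb E_Q\sum_sQ(S=s\mid\Phi,\Phi')^2=\mathbb E_Q\,Q(S\mid\Phi,\Phi')\le7\delta$. Now (6) follows by convexity.

**Step 5: the procedure.** We define two distributions on transcripts
$$\omega=\bigl(\Phi,\ (T_j,Y^j,S_j)_{j=1}^k\bigr),$$
where $Y^j$ is a vector indexed by $T_j$.

The *ideal* distribution $\widehat Q$ draws $\Phi$ from $Q$, and then draws $k$ independent copies of $(T,Y_T,S)$ from $Q(\cdot\mid\Phi)$. Under $\widehat Q$, all the $S_j$ are valid for $X$. By (6), they are distinct except with probability at most $7\delta\binom k2\le4k^2\delta$.

The *real* distribution $\widehat P$ is produced by the following procedure, which receives $Y\sim D[X,\cdot]$ but not $X$.

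1. Draw $A$ as under $P$. Draw $K_1,\dots,K_t$ as independent $\kappa$-random sets. Let $G=A\cup K_1\cup\dots\cup K_t$, and form $\Psi$.
2. Draw $T_1,\dots,T_k$ independently from $P(T\mid A)$. Let $O_j=(T_j\setminus G)\cap(T_1\cup\dots\cup T_{j-1})$.
3. For each $j$, go through $i\in T_j$ in increasing order. If $i\notin O_j$, set $Y^j_i=Y_i$. If $i\in O_j$, draw $Y^j_i$ from
$$b_{ji}=Q\bigl(Y_i=\cdot\ \big|\ \Psi,\ T=T_j,\ Y_l=Y^j_l\text{ for all }l\in T_j\text{ with }l<i\bigr),$$
or arbitrarily if this distribution is undefined.
4. For each $j$, draw $S_j$ from $R$ on input $(A\cup T_j,(Y_A,Y^j))$. Return $S_1,\dots,S_k$.

We compare the two distributions on the support of $\widehat Q$. Fix a value of $\Phi$. It determines the sets $F_l$ for $l<t$. Under $P$, this value occurs exactly when $X$, $A$ and $Y_G$ are as prescribed and $K_{l+1}\setminus F_l\subseteq J_{l+1}\subseteq K_{l+1}$ for all $l<t$. It follows that $P(\Phi)=\kappa^{-f}\widehat P(\Phi)$, and that
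$$P(T,Y_T,S\mid\Phi)=P(T\mid A)\,\prod_{i\in T\setminus G}D_i[X,Y_i]\ \cdot R[(A\cup T,Y_{A\cup T}),S].$$
The procedure uses each real coordinate outside $G$ at most once. So $\widehat P(\omega\mid\Phi)$ is the product of $k$ such expressions, except that $b_{ji}(Y^j_i)$ replaces $D_i[X,Y^j_i]$ for $i\in O_j$.

Let $\lambda_\Phi=P(E\mid\Phi)$. Then $Q(\Phi)=P(\Phi)\lambda_\Phi/\lambda_1$ and $Q(\cdot\mid\Phi)\le P(\cdot\mid\Phi)/\lambda_\Phi$. Define $a_{ji}$ like $b_{ji}$, but conditioning on $\Phi$ in place of $\Psi$. We obtain
$$\frac{\widehat Q(\omega)}{\widehat P(\omega)}\le\frac{\kappa^{-f}\,\Pi_1\Pi_2}{\lambda_1\,\lambda_\Phi^{\,k-1}},\qquad
\Pi_1=\prod_j\prod_{i\in O_j}\frac{D_i[X,Y^j_i]}{a_{ji}(Y^j_i)},\qquad
\Pi_2=\prod_j\prod_{i\in O_j}\frac{a_{ji}(Y^j_i)}{b_{ji}(Y^j_i)}.\tag{7}$$

**Step 6: the cost of the overlaps.** Under $\widehat Q$, reveal first $\Phi,T_1,\dots,T_k$, and then the values $Y^j_i$ in order. Each value has conditional distribution $a_{ji}$. So each factor of $\Pi_1$, and each factor of $1/\Pi_2$, has conditional mean at most $1$. Hence
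$$\mathbb E_{\widehat Q}\,\Pi_1\le1,\qquad\mathbb E_{\widehat Q}\,[1/\Pi_2]\le1.\tag{8}$$

Let $e_{ji}=\mathrm{KL}(a_{ji}\|b_{ji})\ge0$ for $i\in T_j$, and $e_{ji}=0$ otherwise. Note that $e_{ji}=0$ for $i\in G$, and that
$$\mathbb E_{\widehat Q}\ln\Pi_2=\sum_j\mathbb E_{\widehat Q}\sum_{i\in O_j}e_{ji}.$$
By the chain rule and Bayes' rule,
$$\mathbb E_{\widehat Q}\Bigl[\sum_ie_{ji}\Bigm|\Phi\Bigr]
=\mathbb E_Q\Bigl[\ln\frac{Q(Y_T\mid X,\Psi,T)}{Q(Y_T\mid\Psi,T)}\Bigm|\Phi\Bigr]
\le\mathbb E_Q\Bigl[\ln\frac1{Q(X\mid\Psi,T)}\Bigm|\Phi\Bigr]\le\ln N+\xi.$$
Here $\xi=\mathbb E_Q[\,1/(N\,Q(X\mid\Psi,T))\mid\Phi\,]$, and we used $\ln z\le z$. Since there are $N$ secrets, $\mathbb E_Q\,\xi\le1$.

Given $\Phi$, the event $i\in T_1\cup\dots\cup T_{j-1}$ is independent of $e_{ji}$. For $i\notin G$, its probability is at most $w$, where $w=k\delta$ if $F_t=\emptyset$ and $w=1$ otherwise. We have $w\le1$, and $\mathbb E_Q\,w\le(k+1)\delta$ by (5). Therefore
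$$\mathbb E_{\widehat Q}\ln\Pi_2\le k\,\mathbb E_Q[w(\ln N+\xi)]\le k(k+1)\delta\ln N+k.$$
By (8), the negative part of $\ln\Pi_2$ has mean at most $1$. So for large $N$,
$$\mathbb E_{\widehat Q}\ln^+\Pi_2\le3k^2\delta\ln N.\tag{9}$$

**Step 7: conclusion.** Let $\mathcal G$ be the set of transcripts in the support of $\widehat Q$ that satisfy all five conditions below.

| Condition | $\widehat Q$-probability of failure | Reason |
|---|:---:|---|
| $S_1,\dots,S_k$ are distinct | $\le4k^2\delta$ | (6) |
| $f\le r$ | $\le\delta$ | (5) |
| $\lambda_\Phi>\delta\lambda_1$ | $\le\delta$ | (3) |
| $\Pi_1\le1/\delta$ | $\le\delta$ | (8) |
| $\Pi_2\le N^{12k^2\delta}$ | $\le1/4$ | (9) |

The failure probabilities sum to at most $\frac14+7k^2\delta\le\frac12$, so $\widehat Q(\mathcal G)\ge\frac12$. The procedure succeeds on every transcript in $\mathcal G$. By (7) and (4),
$$\widehat P(\mathcal G)\ \ge\ \tfrac12\,\kappa^r\delta^k\lambda_1^k\,N^{-12k^2\delta}\ \ge\ \tfrac12\,\kappa^r(\delta/4)^k\,\lambda^kN^{-14k^2\delta}.$$
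Now $14k^2\delta=\varepsilon/2$, and the constant in front depends only on $k$ and $\varepsilon$. Hence $\widehat P(\mathcal G)\ge\lambda^kN^{-\varepsilon}$ for all sufficiently large $N$. ∎
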